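# UNIVERSAL DENOISING THROUGH A COHERENT APERTURE, WITH APPLICATIONS TO SPECKLED IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the recovery of an arbitrary bounded image from one coherent exposure. Each pixel passes through a known invertible memoryless channel, with $L^1$-continuous densities and exponential tails, and receives a uniform random phase. The field is filtered by a known in-focus aperture $B$, and only its modulus is recorded. We prove that if the difference set $B-B$ covers all frequencies, then the law of the recorded image determines the entire law of the scene. A denoiser that knows nothing about the scene then asymptotically matches the best sliding window rule of every fixed order, under any continuous loss. Apertures of arbitrarily small area satisfy the condition. For Rayleigh speckle, and losses that vanish exactly at the true value, the condition is also necessary.

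We also treat scenes defined on a continuum, with Gaussian speckle and any convex aperture. There the same optimality holds for estimating the speckle-free image from complex samples at the Nyquist rate. If the aperture is smoothly tapered, amplitude samples at more than twice that rate suffice. No convergence rates are claimed.

***Index Terms*—Universal denoising, correlated speckle, synthetic aperture radar, channels with memory, identifiability, sliding window denoiser.**

## I. INTRODUCTION

Sivaramakrishnan and Weissman [1], [2] carried universal denoising [3] from finite alphabets to continuous amplitudes. Their scheme estimates the statistics of the noisy image, inverts the channel, and applies the Bayes response to the result. Its test case in [1] is Rayleigh speckle, motivated by synthetic aperture radar and modeled as independent from pixel to pixel. Physical speckle is not independent. The scattered field passes through an aperture that removes part of its spectrum, and the detector often discards the phase [4]. The resulting channel has infinite memory, and neither operation can be undone on an individual realization. The finite-alphabet theory for channels with memory [5] does not cover it.

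Practical methods address the correlation by whitening the speckle [6], [7], by splitting complex data into real and imaginary parts [8], by forming training pairs from an intensity image [9], or by fitting an aperture-aware likelihood [10]. There are guarantees for undersampled measurements of a known compressible class [11], and for memoryless speckle on structured sources [12]. To our knowledge, no method has been shown to attain the optimal loss for an arbitrary scene under band-limited speckle. The analogous linear problem has a negative answer: one incomplete shift-invariant operator cannot identify the signal distribution [13].

The closest positive result is that of Idier et al. [14]. For a fixed object under many speckle illuminations, they show that second-order statistics reveal the squared object on the difference set of the aperture, and that the variance alone suffices if the illumination is broadband enough. Difference sets play the same role in array design [15]. In our problem there is one exposure, and the distribution of the scene has to be learned from it. This requires identifying a *mixture* over scenes, at every order of moments. The first-order condition does not imply this in finite dimensions, as Section IV shows.

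In this paper we prove that on the infinite lattice the difference set condition does suffice at every order, even without the phase. This gives a universal denoiser, and for Rayleigh speckle an exact criterion for one to exist. We then treat continuum scenes, where the fine structure is unidentifiable but the speckle-free image can still be estimated optimally through a convex aperture, under the sampling and taper conditions above.

## II. PROBLEM SETTING AND NOTATION

Write $Q_n=\{-n,\dots,n\}^d$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. The imaging system has a known transfer function $\hat h$, defined on $\mathbb T^d$ for pixel scenes and on $\mathbb R^d$ for continuum scenes. We assume that $\hat h$ is bounded and measurable, vanishes outside a nonempty bounded open set $B$, and has a positive lower bound on each compact subset of $B$. In particular $\hat h\ge0$, which is what we mean by *in focus*. Let $h(t)=\int\hat h(\omega)e(\omega\cdot t)\,d\omega$, normalized by $\|h\|_2=1$, and let $H$ be convolution with $h$.

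### II-A. Pixel scenes

A scene is a point $x$ of $\Omega=[a,b]^{\mathbb Z^d}$, with the product topology. A memoryless channel is given by densities $f_x$ on $(0,\infty)$, $x\in[a,b]$, with two properties.

- **(C1)** The map $x\mapsto f_x$ is continuous in $L^1$, and $\sup_x\int \exp(cr)f_x(r)\,dr<\infty$ for some $c>0$.
- **(C2)** Distinct distributions $F$ on $[a,b]$ give distinct mixtures $\int f_x\,dF(x)$.

Draw $R_j\sim f_{x_j}$ and $\phi_j$ uniform on $[0,1]$, all independently, and put

$$V_j=R_j\,e(\phi_j),\qquad U_i=\sum_j h(i-j)V_j. \tag{1}$$

The series converges in every $L^p$, $p<\infty$, by Khintchine's inequality.

If $a>0$, every multiplicative model $R=x\xi$ in which $\xi>0$ has a density and an exponential moment qualifies. Indeed, the moments of $R$ then determine those of $x$. In the *Rayleigh* case, $V_j/x_j$ is standard complex Gaussian.

### II-B. Continuum scenes

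Let $0<a<b$. A scene is a point $\theta$ of $\Omega=\{\theta\in L^\infty(\mathbb R^d):a^2\le\theta\le b^2\}$, with the weak* topology. The field $(U_i)_{i\in\mathbb Z^d}$ is circular complex Gaussian with covariance

$$K_\theta(i,i')=\int h(i-t)\overline{h(i'-t)}\,\theta(t)\,dt. \tag{2}$$

The quantity to be estimated is the speckle-free image $x_i=K_\theta(i,i)^{1/2}\in[a,b]$. Each $|U_i|$ is Rayleigh with scale $x_i$, as in [1], but the pixels are dependent.

### II-C. Loss and benchmark

In both models $\Omega$ is compact and metrizable. We write $s$ for a scene and $\tau_is$ for its translate by $i\in\mathbb Z^d$. Let $Z=U+\sigma W$, where $\sigma\ge0$ is known and $W$ is independent standard complex Gaussian white noise. The observation is either $Y_i=Z_i$ (*complex data*) or $Y_i=|Z_i|$ (*amplitude data*).

Fix a continuous loss $\Lambda:[a,b]^2\to[0,\infty)$. A denoiser maps $Y_{Q_n}$ to $\hat X\in[a,b]^{Q_n}$ and incurs

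$$\mathcal L_n=\frac1{|Q_n|}\sum_{i\in Q_n}\Lambda(x_i,\hat X_i).$$

A genie who knows the scene and chooses among all measurable rules $g$ with window $Q_k$ attains

$$D_{k,n}(s)=\inf_g\frac1{|Q_n|}\sum_{i\in Q_n}E_s\Lambda\big(x_i,g(Y_{i+Q_k})\big). \tag{3}$$

A sequence of denoisers is *universal* if, for every $k$,

$$\limsup_{n\to\infty}\ \sup_{s\in\Omega}\big[E_s\mathcal L_n-D_{k,n}(s)\big]\le0, \tag{4}$$

and, for every $k$ and $s$, $\limsup_n[\mathcal L_n-D_{k,n}(s)]\le0$ almost surely.

## III. CONSTRUCTION OF THE UNIVERSAL DENOISER

The construction follows the three steps of [1]. A *prior* is any Borel probability measure on $\Omega$, stationary or not. The object to be learned is the empirical prior

$$P_{s,n}=\frac1{|Q_n|}\sum_{i\in Q_n}\delta_{\tau_is}.$$

### III-A. Estimation of the output statistics

**Lemma 1.** *In both models, for every $k$:*

*(i) The law of $Y_{Q_k}$ is continuous in $s$ in total variation.*

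*(ii) Let $\psi$ be bounded and uniformly continuous, and let $\bar\psi_n=|Q_n|^{-1}\sum_{i\in Q_n}\psi(x_i,Y_{i+Q_k})$. For every $\epsilon>0$,*

$$\lim_{n_0\to\infty}\ \sup_s\ \Pr\nolimits_s\Big(\sup_{n\ge n_0}|\bar\psi_n-E_s\bar\psi_n|>\epsilon\Big)=0.$$

*Proof.* It suffices to treat $Y=Z$.

(i) A nonzero trigonometric polynomial cannot vanish on $B$. For continuum scenes, the restriction of $K_\theta$ to $Q_k$ is therefore positive definite. It is also continuous in $\theta$, which gives the claim.

For pixel scenes, the matrix $H_k=[h(i-j)]_{i,j\in Q_k}$ is positive definite for the same reason. Write $Z_{Q_k}=H_kV_{Q_k}+Z'$, with independent summands. The first has a density that is $L^1$-continuous in $x$. The law of $Z'$ is weakly continuous in $x$, because the tails of (1) are uniformly small in $L^2$. The convolution of the two laws is thus continuous in total variation.

(ii) By mollifying, we may assume that $\psi$ has bounded first and second derivatives in $Z$. Let $\Psi=|Q_n|\bar\psi_n$. Its gradient in $Z$ has squared norm $O(|Q_n|)$. For continuum scenes, $K_\theta$ is uniformly bounded on $\ell^2$, so the Gaussian Poincaré inequality [16] gives $\operatorname{Var}\Psi=O(|Q_n|)$.

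For pixel scenes, let $\nabla_j\Psi$ be the gradient in $V_j$. Since $H$ is bounded, $\sum_j|\nabla_j\Psi|^2=O(|Q_n|)$. The second derivatives in $V_j$ are $O(\rho_j)$, where

$$\rho_j=\sum_{i\in Q_{n+k}}|h(i-j)|^2\le1,\qquad \sum_j\rho_j=|Q_{n+k}|.$$

Expand $\Psi$ about $V_j=0$. The gradient at that point is independent of $V_j$ and lies within $O(\rho_j|V_j|)$ of $\nabla_j\Psi$. Fourth moments are uniformly bounded, so resampling $V_j$ changes $\Psi$ by $O(E|\nabla_j\Psi|^2+\rho_j^2)$ in mean square. The same argument applies to the variables $W_j$. The Efron–Stein inequality [16] again gives $\operatorname{Var}\Psi=O(|Q_n|)$.

These bounds are uniform in $s$. Apply Chebyshev's inequality and a union bound along $n=l^2$. Between consecutive squares, $\bar\psi_n$ changes by $O(1/l)$. ∎

Fix bounded Lipschitz functions $\psi_1,\psi_2,\dots$ of finitely many outputs whose expectations determine the law of $Y$. Let $\hat\mu_l$ be the average of $\psi_l$ over all window positions in $Q_n$, with unobserved outputs set to zero. It estimates $\int\mu_l\,dP_{s,n}$, where $\mu_l(s)=E_s\psi_l(Y)$.

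### III-B. Channel inverse

Fix Lipschitz sliding window rules $g_1,g_2,\dots$ such that every continuous rule on a finite window that is constant outside a compact set is a uniform limit of them. Put $r_l(s)=E_s\Lambda(x_0,g_l(Y))$. By Lemma 1, $\mu_l$ and $r_l$ are continuous on $\Omega$.

Call the model *identifiable* if any two priors that give the same law of $Y$ give the same joint law of $(x_0,Y)$. Establishing this property is the main work of the paper, and we assume it for the rest of this section.

For each integer $M\ge1$ there is then an integer $M'$ such that, for all priors $P,P'$,

$$\max_{l\le M'}\Big|\int\mu_l\,d(P-P')\Big|\le\frac3{M'}\quad\Longrightarrow\quad\max_{l\le M}\Big|\int r_l\,d(P-P')\Big|\le\frac1M. \tag{5}$$

Otherwise a weak limit of counterexamples would contradict identifiability.

Choose a finite set $\Omega_M\subset\Omega$ that approximates every vector $(\mu_l(s))_{l\le M'}$ to within $1/M'$ in each coordinate. The channel inverse is the linear program

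$$\hat P\in\arg\min_{P\text{ on }\Omega_M}\ \max_{l\le M'}\Big|\hat\mu_l-\int\mu_l\,dP\Big|, \tag{6}$$

with ties broken lexicographically.

### III-C. The sliding window rule

At stage $M$, the denoiser selects an index $\hat l\le M$ minimizing $\int r_l\,d\hat P$ and applies $g_{\hat l}$ throughout $Q_n$, padding with zeros.

Boundary effects vanish as $n\to\infty$. By Lemma 1, there are therefore deterministic integers $n_1<n_2<\cdots$ with the following property. For every scene, with probability at least $1-2^{-M}$, both statements below hold for all $n\ge n_M$.

- For $l\le M'$, $\hat\mu_l$ is within $1/M'$ of $\int\mu_l\,dP_{s,n}$.
- For $l\le M$, the realized loss of $g_l$ is within $1/M$ of $\int r_l\,dP_{s,n}$.

We use stage $M$ when $n_M\le n<n_{M+1}$.

## IV. ASYMPTOTIC OPTIMALITY

**Theorem 1 (pixel scenes).** *Assume the model of Section II-A, with either amplitude or complex data.*

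*(a) If $B-B=\mathbb T^d$, then the law of $Y$ determines the prior on $\Omega$, and the denoiser of Section III is universal.*

*(b) Suppose that $B-B\ne\mathbb T^d$, the channel is Rayleigh with $0<a<b$, and $\Lambda(x,\hat x)=0$ exactly when $x=\hat x$. Then there are a window radius $k$, a number $\epsilon_0>0$ and two scenes $x^\pm$ such that every sequence of denoisers has*

$$\liminf_n\ \max_\pm\big[E_{x^\pm}\mathcal L_n-D_{k,n}(x^\pm)\big]\ge\epsilon_0.$$

**Theorem 2 (continuum scenes).** *Assume the model of Section II-B with $B$ convex, and one of the following.*

*(a) The data are complex, and $B$ lies in an axis-parallel cube of side $1$.*

*(b) The data are amplitudes, $\overline B$ lies in an open axis-parallel cube of side $1/2$, and $\hat h^{\,t}\in C^\infty(\mathbb R^d)$ for every $t>0$.*

*Then the law of $Y$ determines the law of $K_\theta$, and the denoiser of Section III is universal.*

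The taper condition in Theorem 2(b) holds, for example, when $\hat h$ is proportional to $\exp(-1/(r^2-|\omega|^2))$ on a disc of radius $r$. Theorems 1 and 2(a) allow hard edges.

**Corollary 1.** *Under the hypotheses of Theorem 1(a) or Theorem 2, let the scene be random and stationary. Then*

$$\lim_n E\mathcal L_n=\inf_gE\Lambda(x_0,g(Y)),$$

*where $g$ may depend on the whole infinite noisy image and on the law of the scene.*

With $\hat h\equiv1$ and $\sigma=0$, amplitude data are $Y=R$. Theorem 1(a) thus includes the memoryless problem of [1] for $L^1$-continuous invertible channels, after a monotone change of the output variable.

A rectangular aperture satisfies $B-B=\mathbb T^d$ exactly when every side exceeds $1/2$. Sparse apertures can be much smaller. In dimension one, take the interval $(-1/N,1/N)$ together with the intervals of radius $1/N^2$ around the multiples of $1/N$, as in a nested array [15]. This set has measure at most $4/N$, and its difference set is $\mathbb T$. Products give examples in every dimension.

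**Remark.** The analogue of Theorem 1(a) on a finite cyclic grid is false. Consider Rayleigh speckle on $N$ pixels, with an aperture containing fewer than $N/2$ frequencies, and put $\theta_j=x_j^2$. The characteristic function of $U$ evaluates $E\exp(-\theta\cdot u)$ only at points $u=(|\varphi_j|^2)_j$ with $\varphi$ band-limited. These points have fewer than $N$ real parameters, so some nonzero real polynomial $p$ vanishes on all of them. If $\chi$ is a smooth bump in $(a^2,b^2)^N$, then

$$\int \exp(-\theta\cdot u)\,p(\partial)\chi(\theta)\,d\theta=0$$

at every such $u$, including $u=0$. The normalized positive and negative parts of $p(\partial)\chi$ are distinct priors with the same output law, however large the difference set is.

We first reduce universality to identifiability.

**Proposition 1.** *In an identifiable model, the denoiser of Section III is universal and the conclusion of Corollary 1 holds.*

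*Proof.* Work on the event of Section III-C. Moving each atom of $P_{s,n}$ to its approximant in $\Omega_M$ gives a feasible point of (6) with value at most $2/M'$. Hence $\hat P$ and $P_{s,n}$ satisfy the premise of (5), and

$$\mathcal L_n\le F_M(P_{s,n})+\frac3M,\qquad\text{where } F_M(P)=\min_{l\le M}\int r_l\,dP. \tag{7}$$

Fix $k$, and let $F(P)=\inf_g\int E_s\Lambda(x_0,g(Y_{Q_k}))\,dP(s)$, so that $D_{k,n}(s)=F(P_{s,n})$. By Lemma 1(i), the integrands form a bounded equicontinuous family as $g$ varies. Thus $F$ is weakly continuous. By Lusin's theorem, $\lim_MF_M(P)\le F(P)$ for each $P$. Dini's theorem shows that $(F_M-F)_+\to0$ uniformly over priors. Now (7) gives (4), and the Borel–Cantelli lemma gives the almost sure statement.

For a stationary scene, no denoiser has expected loss below $\inf_gE\Lambda(x_0,g(Y))$ at any site. On the other hand, $ED_{k,n}\le\inf_gE\Lambda(x_0,g(Y_{Q_k}))$. Every measurable function of $Y$ is a limit in probability of functions of finite windows, so letting $k\to\infty$ completes the proof. ∎

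## V. APPLICATION TO PIXEL SCENES

### V-A. Moments of the speckle field

This subsection applies to both models. Fix $m\ge1$. The letters $I=(i_1,\dots,i_m)$ and $J=(j_1,\dots,j_m)$ denote tuples of points in $\mathbb Z^d$ or $\mathbb R^d$, and $\int dJ$ denotes a sum or an integral accordingly. A function of $J$ is *symmetric* if it is invariant under all permutations $J\mapsto\pi J$. We identify bounded functions with multiplication operators on $L^2$.

Let $S$ be the orthogonal projection onto symmetric functions. It commutes with $\mathbf H=H^{\otimes m}$ and with multiplication by any symmetric function. The operator $A=S\mathbf H$ is positive semidefinite, with kernel

$$A(I,J)=\frac1{m!}\sum_\pi\prod_{p=1}^m h(i_p-j_{\pi(p)}).$$

To a prior $P$ we attach a bounded symmetric function $T_P$.

- For pixel scenes, $T_P(J)=E\prod_pR_{j_p}^2/\operatorname{stab}(J)$, where $\operatorname{stab}(J)$ counts the permutations fixing $J$.
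- For continuum scenes, $T_P=\int\theta^{\otimes m}\,dP$, as a weak* integral.

In both cases,

$$E\prod_{p=1}^m U_{i_p}\overline{U_{i'_p}}=m!\,(AT_PA)(I,I'). \tag{8}$$

For continuum scenes this is Wick's formula. For pixel scenes, the uniform phases make $E\prod_pV_{j_p}\overline{V_{j'_p}}$ vanish unless $J'$ is a rearrangement of $J$. This expectation therefore equals $m!\,T_P(J)S(J,J')$, and applying $\mathbf H$ on both sides gives (8).

Amplitudes reveal the diagonal of (8). Define

$$\mathcal BT(I)=(ATA)(I,I)=\int|A(I,J)|^2\,T(J)\,dJ. \tag{9}$$

This is a transform of Berezin type [17].

The additive noise can be removed from the moments. The law of $Z$ determines that of $U$. Also, $E|u+\sigma W_0|^{2l}$ is a monic polynomial of degree $l$ in $|u|^2$, so the joint moments of the $|Z_i|^2$ determine those of the $|U_i|^2$, by induction on the degree.

Consequently, if $P$ and $P'$ give the same law of $Y$, then $T=T_P-T_{P'}$ satisfies $\mathcal BT(I)=0$ at all lattice tuples. With complex data, $(ATA)(I,I')=0$ at all pairs of lattice tuples.

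### V-B. Inversion at every order

We return to pixel scenes and assume $B-B=\mathbb T^d$. Constants may depend on $m$ and $h$.

**Lemma 2.** *There is $c>0$ such that $\langle T,\mathcal BT\rangle\ge c\|T\|_2^2$ for every finitely supported real symmetric $T$.*

*Proof.* We begin with the positivity identity underlying [17], whose case $m=1$ is the mechanism behind the variance result in [14]:

$$\langle T,\mathcal BT\rangle=\operatorname{tr}(TATA)=\|A^{1/2}TA^{1/2}\|_{\rm HS}^2.$$

By compactness there is an open set $B_0$ with $\overline{B_0}\subset B$ and $B_0-B_0=\mathbb T^d$. Choose $\delta>0$ such that $B_1=\overline{B_0}+[-\delta,\delta]^d\subset B$. Let $\Pi_0$ and $\Pi_1$ project onto functions with spectrum in $B_0^m$ and $B_1^m$, respectively. Since $\hat h$ is bounded below on $B_1$,

$$\eta:=\|\Pi_1TS\Pi_1\|_{\rm HS}\le C\langle T,\mathcal BT\rangle^{1/2}. \tag{10}$$

The function $\nu\mapsto|B_0\cap(B_0+\nu)|$ is continuous and positive on $\mathbb T^d$. Hence every $T'\in\ell^2$ satisfies

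$$\|\Pi_0T'\Pi_0\|_{\rm HS}^2=\int|\widehat{T'}(\nu)|^2\prod_p|B_0\cap(B_0+\nu_p)|\,d\nu\ \ge\ c'\|T'\|_2^2. \tag{11}$$

The obstacle to combining (10) and (11) is the factor $S$, whose $m!$ terms might cancel after compression. We separate them using small modulations.

For $u\in\mathbb Z^d$, let $\ell(u)$ be the average of $1-e(\omega\cdot u)$ over $\omega\in[-\delta/m,\delta/m]^d$. Then $\ell(0)=0$, $0\le\ell\le2$, and $\inf_{u\ne0}\ell(u)>0$. Fix a partition $\mathcal P$ of $\{1,\dots,m\}$ into $r$ blocks, and write $p\sim q$ when $p$ and $q$ lie in the same block. Define

$$\kappa(J,J')=\prod_{(p,q):\,p\not\sim q}\ell(j_p-j'_q),\qquad G(J,J')=\kappa(J,J')\,T(J)\,S(J,J').$$

Expanding the product expresses $\kappa$ as a signed mixture of characters $e(\alpha\cdot J-\alpha'\cdot J')$. The mixture has total variation at most $2^{m^2}$, and $\|\alpha\|_\infty,\|\alpha'\|_\infty\le\delta$. The corresponding unitary modulations $E_\alpha$ satisfy $\Pi_0E_\alpha=\Pi_0E_\alpha\Pi_1$. Therefore

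$$\|\Pi_0G\Pi_0\|_{\rm HS}\le2^{m^2}\eta. \tag{12}$$

Suppose that $G(J,J')\ne0$. Then $j'_q=j_{\pi(q)}$ for some permutation $\pi$, and $j_p\ne j_{\pi(q)}$ whenever $p\not\sim q$. Taking $p=\pi(q)$ shows that $\pi$ maps each block onto itself. It follows that $j_p\ne j_q$ whenever $p\not\sim q$. So $J$ has at least $r$ distinct entries. If it has exactly $r$, then it is constant on each block, and $J'=J$.

Let $T_{\mathcal P}$ be the restriction of $T$ to tuples whose pattern of equalities is exactly $\mathcal P$. Let $T_{>r}$ be its restriction to tuples with more than $r$ distinct entries. We have shown that $G=T'+G'$, where

- $T'$ is diagonal, with $T'(J)=\kappa(J,J)S(J,J)T_{\mathcal P}(J)$, so that $\|T'\|_2\ge c''\|T_{\mathcal P}\|_2$;
- $G'$ consists of the rows with more than $r$ distinct entries, so that $\|G'\|_{\rm HS}\le2^{m^2}\|T_{>r}\|_2$.

The last bound holds because each row of $S$ has norm at most one. From (11) and (12),

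$$\|T_{\mathcal P}\|_2\le C\big(\eta+\|T_{>r}\|_2\big).$$

There are finitely many partitions, and $T_{>m}=0$. Downward induction on $r$ gives $\|T\|_2\le C\eta$, and (10) finishes the proof. ∎

Moments of a stationary scene do not decay, so we need a bound in $\ell^\infty$. The next proof adapts Sjöstrand's localization argument [18]. It uses only $h\in\ell^2$, which is why hard edges are allowed.

**Lemma 3.** *Every bounded real symmetric $T$ satisfies $\|T\|_\infty\le C\|\mathcal BT\|_\infty$.*

*Proof.* For an even integer $L\ge2$ and a tuple $I_0$, set

$$w_{I_0}(J)=\Big(1-\frac1L\min_\pi\|J-\pi I_0\|_\infty\Big)_+,\qquad \Gamma=\sup_{I_0}\|w_{I_0}T\|_2<\infty.$$

Each $w=w_{I_0}$ is symmetric, finitely supported and $1/L$-Lipschitz. Put $\rho=(|h|^2)^{\otimes m}\in\ell^1$. Jensen's inequality gives $|A(I,J)|^2\le\frac1{m!}\sum_\pi\rho(I-\pi J)$. By the symmetry of $w$ and $T$,

$$|\mathcal B(wT)(I)-w(I)\mathcal BT(I)|\le\sum_u\rho(u)\,|w(I-u)-w(I)|\,|T(I-u)|.$$

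For fixed $u$, the factor $|w(I-u)-w(I)|$ is at most $\min(1,\|u\|_\infty/L)$. It is supported on at most $2\,m!$ cubes of radius $L$. Each such cube is covered by $2^{dm}$ cubes of radius $L/2$, and on each smaller cube $T$ has $\ell^2$ norm at most $2\Gamma$.

Lemma 2 gives $c\|wT\|_2\le\|\mathcal B(wT)\|_2$. Taking the supremum over $I_0$, we obtain

$$c\,\Gamma\le C_L\|\mathcal BT\|_\infty+C\,\Gamma\sum_u\rho(u)\min(1,\|u\|_\infty/L),$$

with $C$ independent of $L$. The sum tends to zero as $L\to\infty$. Fix $L$ large enough to absorb the last term, and use $\|T\|_\infty\le\Gamma$. ∎

*Proof of Theorem 1(a).* Suppose that $P$ and $P'$ give the same law of $Y$. By Section V-A and Lemma 3, $T_P=T_{P'}$ for every $m$. Thus all joint moments of the $R_j^2$ agree. After multiplication by independent random signs, any finite collection of the $R_j$ has the same moments under both priors, and it has an exponential moment by (C1). So the laws of $R$ agree.

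By (C2) and the Hahn–Banach theorem, the functions $x\mapsto\int\varphi f_x$, with $\varphi$ bounded and measurable, form a dense subspace of $C[a,b]$. The $R_j$ are conditionally independent given the scene, so products of these functions over distinct sites have the same integrals under $P$ and $P'$. Hence $P=P'$. Proposition 1 gives universality. ∎

### V-C. Necessity of the condition

*Proof of Theorem 1(b).* We hide a sinusoid at a missing frequency and lock its phase to a visible one.

Choose $\nu\in\mathbb R^d$ whose class in $\mathbb T^d$ is outside $B-B$. This class is nonzero. The function $\zeta(\alpha)=\int\hat h(\omega)\hat h(\omega-\alpha)\,d\omega$ is even, continuous and positive near zero. Choose an integer $l$ so large that $\alpha=\nu/l$ satisfies $\zeta(\alpha)>0$ and $2\alpha\notin\mathbb Z^d$. With $c=(a^2+b^2)/2$ and $\epsilon=(b^2-a^2)/4$, define

$$(x_j^\pm)^2=c+\epsilon\cos(2\pi\alpha\cdot j)\pm\epsilon\cos(2\pi l\alpha\cdot j).$$

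Since $B\cap(B\pm\nu)=\varnothing$, we have $HE_{\pm\nu}H=0$. The two Gaussian fields $Z$ therefore have the same covariance, and hence the same law.

Under this law,

$$E|Z_j|^2=\sigma^2+c+\epsilon\,\zeta(\alpha)\cos(2\pi\alpha\cdot j).$$

Moreover, $\operatorname{Cov}(|Z_i|^2,|Z_j|^2)=|EZ_i\overline{Z_j}|^2$ has uniformly bounded row sums, because the covariance operator is bounded. Consequently, as $k\to\infty$,

$$\frac{2}{\epsilon\,\zeta(\alpha)\,|Q_k|}\sum_{u\in Q_k}|Z_{i+u}|^2e(-\alpha\cdot u)\longrightarrow e(\alpha\cdot i)$$

in $L^2$, uniformly in $i$. Each of $x_i^+$ and $x_i^-$ is a fixed continuous function of $e(\alpha\cdot i)$. A genie who knows the sign can apply that function, extended continuously to $\mathbb C$, to the statistic above. Thus $\sup_nD_{k,n}(x^\pm)\to0$ as $k\to\infty$.

Any single denoiser has the same output distribution under the two scenes. Therefore

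$$E_{x^+}\mathcal L_n+E_{x^-}\mathcal L_n\ge\frac1{|Q_n|}\sum_{i\in Q_n}\min_{\hat x}\big[\Lambda(x_i^+,\hat x)+\Lambda(x_i^-,\hat x)\big].$$

The average of $\cos^2(2\pi\nu\cdot i)$ has a limit of at least $1/2$. So $|x_i^+-x_i^-|$ is bounded away from zero on a positive fraction of the sites. By compactness and the assumption on $\Lambda$, the right side has a positive lower limit. Taking $k$ large proves the claim. ∎

## VI. APPLICATION TO CONTINUUM SCENES

Here $T$ is a bounded real symmetric function on $\mathbb R^{dm}$, and $\Pi$ projects onto functions with spectrum in $B^m$. The operator $\mathcal B$ now has a kernel, so we can hope to recover only the part of $T$ that affects $K_\theta$.

### VI-A. Convex apertures

**Lemma 4.** *If $B$ is convex and $\Pi TS\Pi=0$, then $\Pi T\Pi=0$.*

*Proof.* Fix $\eta\in B^m$. Apply the hypothesis to $e(\eta\cdot J)\chi(\epsilon J)$, where $\hat\chi\in C_c^\infty$ and $\chi(0)=1$. Test against Schwartz functions with spectrum compactly contained in $B^m$, and let $\epsilon\to0$. This gives the identity of distributions

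$$\sum_\pi\hat T(\,\cdot-\pi\eta)=0\quad\text{on }B^m. \tag{13}$$

Choose a smooth, strictly convex function $\beta\ge0$ on $B$ that tends to infinity at the boundary. One example is

$$\beta(\omega)=|\omega|^2+\int_{|v|=1}\Big(\sup_{z\in B}v\cdot(z-\omega)\Big)^{-d}dv.$$

Suppose that $\Sigma=\operatorname{supp}\hat T$ meets $(B-B)^m$. Among the pairs $(\omega,\eta)\in B^m\times B^m$ with $\omega-\eta\in\Sigma$, minimize

$$\sum_p\big[\beta(\omega_p)+\beta(\eta_p)\big].$$

The minimum is attained because the sublevel sets are compact. A common translation of $\omega_p$ and $\eta_p$ preserves the constraint. Hence every minimizer satisfies

$$\nabla\beta(\omega_p)+\nabla\beta(\eta_p)=0\quad\text{for all }p. \tag{14}$$

Fix a minimizer $(\omega,\eta)$. If $\omega-\pi\eta\in\Sigma$, then $(\omega,\pi\eta)$ is admissible and has the same cost, so it too satisfies (14). Since $\nabla\beta$ is injective, this forces $\pi\eta=\eta$.

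All terms of (13) with $\pi\eta\ne\eta$ therefore vanish near $\omega$. There (13) reduces to $\operatorname{stab}(\eta)\,\hat T(\,\cdot-\eta)=0$, contradicting $\omega-\eta\in\Sigma$.

Thus $\hat T$ vanishes on $(B-B)^m$. It follows that $\int T\overline\Phi\Psi=0$ whenever $\hat\Phi,\hat\Psi\in C_c^\infty(B^m)$. Such functions are dense in the range of $\Pi$. ∎

### VI-B. Dispensing with the phase

For square-integrable $T$, the identity at the start of Lemma 2 would show that $\mathcal BT=0$ implies $\Pi TS\Pi=0$. For bounded $T$ this is a Liouville-type statement. Lemma 3 is of no help, since $\mathcal B$ has no spectral gap. We use a cutoff estimate of Caccioppoli type together with interpolation in the power of the taper.

**Lemma 5.** *Suppose that $\hat h^{\,t}\in C^\infty(\mathbb R^d)$ for all $t>0$. If $\mathcal BT=0$ on $\mathbb R^{dm}$, then $\Pi TS\Pi=0$.*

*Proof.* Put $D=dm$ and $\gamma=(\hat h^{\otimes m})^{1/2}$. For $t>0$, let $G_t$ be the Fourier multiplier with symbol $\gamma^t$. It is convolution with a Schwartz function $k_t$, and $\mathbf H=G_2$. Set $X=TSG_1$. The range of $G_1$ is dense in that of $\Pi$, so it suffices to prove $G_1X=0$.

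For $L\ge1$ define

$$w(J)=(1+|J|^2/L^2)^{-D},\qquad N_t(L)=\|wG_tX\|_{\rm HS}.$$

All constants below are independent of $L$. We have

$$|\partial^\alpha w^2|\le C_\alpha L^{-|\alpha|}w^2,\qquad w(J')\le Cw(J)(1+|J-J'|)^{2D}.$$

By Schur's test, $wFw^{-1}$ is uniformly bounded whenever $F$ is convolution with a fixed Schwartz function. Also $\|wG_t\|_{\rm HS}=\|w\|_2\|k_t\|_2$. Hence

$$N_t\le CL^{D/2},\qquad N_t\le CN_{t'}\quad(0<t'<t). \tag{15}$$

*Step 1: a commutator bound.* For $0<\epsilon<t$ and any bounded operator $X'$, we claim that

$$\|w^{-1}[G_t,w^2]X'\|_{\rm HS}\le\frac CL\big(\|wG_{t-\epsilon}X'\|_{\rm HS}+\|X'\|\big). \tag{16}$$

The kernel of $w^{-1}[G_t,w^2]$ is $k_t(J-J')\,(w^2(J')-w^2(J))/w(J)$. Expand $w^2(J')$ about $J$, with a remainder of order $r>D/2+1$. The remainder kernel is bounded by

$$CL^{-r}w(J)(1+|J-J'|)^{r+4D}|k_t(J-J')|,$$

so its Hilbert–Schmidt norm is $O(L^{D/2-r})=O(1/L)$.

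Each other term is a function bounded by $Cw/L$ times a multiplier with symbol $\partial^\alpha\gamma^t$, where $1\le|\alpha|<r$. Write $\gamma^t=(\gamma^{t/M})^M$ with an integer $M>rt/\epsilon$, and differentiate. This shows that $\partial^\alpha\gamma^t=q_\alpha\gamma^{t-\epsilon}$ with $q_\alpha\in C_c^\infty$. The multiplier with symbol $q_\alpha$ is a Schwartz convolution, so its conjugate by $w$ is uniformly bounded. This proves (16).

*Step 2: use of the hypothesis.* Both $G_2w$ and $wX=TwG_1S$ are Hilbert–Schmidt. Cyclicity of the trace gives

$$0=\int w^2\,T\,\mathcal BT=\operatorname{tr}(X^*G_2w^2X)=\big\langle wG_1X,\ wG_1X+w^{-1}[G_1,w^2]X\big\rangle_{\rm HS}.$$

By Cauchy–Schwarz and (16),

$$N_1\le\frac CL\,(N_{1-\epsilon}+1). \tag{17}$$

*Step 3: interpolation.* For $0<\epsilon<1/4$, factor $G_{1-2\epsilon}=G_{1-4\epsilon}G_{2\epsilon}$ on the left of $w^2$ to get

$$N_{1-2\epsilon}^2=\big\langle wG_{1-4\epsilon}X,\ wG_1X+w^{-1}[G_{2\epsilon},w^2]G_{1-2\epsilon}X\big\rangle_{\rm HS}.$$

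Applying (16) and (17),

$$N_{1-2\epsilon}^2\le\frac CL\,N_{1-4\epsilon}\,(N_{1-\epsilon}+1). \tag{18}$$

Suppose that $G_1X\ne0$. Then $N_1(L)\ge N_1(1)>0$. By (15), the exponent

$$\lambda(t)=\limsup_{L\to\infty}\frac{\log N_t(L)}{\log L}$$

is nonincreasing on $(0,1]$ and takes values in $[0,D/2]$. In particular it has a finite limit as $t\uparrow1$. But (18) gives

$$2\lambda(1-2\epsilon)\le\lambda(1-4\epsilon)+\lambda(1-\epsilon)-1.$$

Letting $\epsilon\to0$ yields a contradiction. ∎

### VI-C. Proof of Theorem 2

Let $P$ and $P'$ give the same law of $Y$. Fix $m$ and put $T=T_P-T_{P'}$.

In case (a), Section V-A shows that $\langle\Phi_I,TS\Phi_{I'}\rangle=0$ for all lattice tuples, where $\Phi_I=h^{\otimes m}(\,\cdot-I)$. Since $B$ lies in a unit cube and $\hat h>0$ on $B$, completeness of Fourier series shows that the $\Phi_I$ span a dense subspace of the range of $\Pi$. Thus $\Pi TS\Pi=0$.

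In case (b), $\mathcal BT$ vanishes on $\mathbb Z^{dm}$. By (9), it is a bounded continuous function with spectrum in $(\overline B-\overline B)^m$, a compact subset of $(-1/2,1/2)^{dm}$. The sampling theorem for oversampled bounded functions shows that it vanishes everywhere. Lemma 5 again gives $\Pi TS\Pi=0$.

In either case, Lemma 4 gives $\Pi T\Pi=0$. Therefore

$$\int\prod_{p=1}^mK_\theta(i_p,i'_p)\,d(P-P')(\theta)=\langle\Phi_I,T\Phi_{I'}\rangle=0.$$

This holds for every $m$. The entries of $K_\theta$ are bounded and satisfy $\overline{K_\theta(i,i')}=K_\theta(i',i)$, so these moments determine its law. Both $x_0$ and the conditional law of $Y$ are functions of $K_\theta$. The model is therefore identifiable, and Proposition 1 completes the proof of Theorem 2 and Corollary 1. ∎

## VII. CONCLUSION

Universal denoising extends from memoryless speckle to speckle formed by a known in-focus aperture. For pixel scenes under Rayleigh speckle, it is possible exactly when $B-B$ covers all frequencies, whether or not the phase is recorded. The sufficiency extends to every channel satisfying (C1) and (C2). For continuum scenes, it is possible through every convex aperture under the conditions of Theorem 2.

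The convergence in (4) is uniform over scenes, but we give no rate and make no claim of computational efficiency. The converse is proved only for Rayleigh speckle. Amplitude data from defocused systems remain open, as do continuum scenes observed in amplitude through a hard-edged aperture.
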